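\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\hh}{\mathsf{H}}
\newcommand{\Rcs}{R_\mathrm{CS}}
\newcommand{\Rncs}{R_\mathrm{NCS}}
\newcommand{\Rdf}{R_\mathrm{DF}}

\begin{document}
\title{The Multiplicative Gap to the Cutset Bound\\ in MIMO Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ratio of the cutset bound to the capacity is studied for multiple-antenna Gaussian relay networks with $N$ nodes, one sender, one receiver, and independent noises. Jin and Kim showed that it is at most $2$ when $N=3$. It is shown here that its worst-case value over all numbers of antennas, channel gains, and powers lies between $(4/e^2-o(1))N/\log^2N$ and $N-1$. Thus the cutset bound can overestimate the capacity by a factor nearly linear in the number of nodes. The order $N/\log^2N$ is shown to be exact in two settings: for layered networks with orthogonal links, uniformly in the signal-to-noise ratio (SNR); and for networks of arbitrary topology in the low-SNR limit, when the cutset bound is evaluated with independent inputs.
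\end{abstract}

\section{Introduction}

In a relay network, a sender communicates with a receiver through a collection of helper nodes. The capacity of such a network is unknown even with a single relay~\cite{CEG}, and coding schemes are usually measured against the cutset bound~\cite{CEG,EK}. For Gaussian networks this comparison has produced approximations of the capacity that hold for all channel gains~\cite{ADT,NNC,DDF,KOE}. Their additive gaps grow with the number of antennas, however, and they say nothing when the rate per antenna is small.

A multiplicative gap does not have this defect. The following multiplicative gaps are known.
\begin{itemize}
\item For the three-node multiple-antenna (MIMO) relay channel, Jin and Kim~\cite[Th.~2]{JK} proved that the cutset bound is at most twice the capacity, whatever the numbers of antennas.
\item For Gaussian networks of maximum degree $d$, Avestimehr, Diggavi, and Tse~\cite{ADT} proved a factor of $2d(d+1)$, which can be quadratic in the number of nodes $N$.
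\item For single-antenna diamond networks, Niesen and Diggavi~\cite{ND} proved a factor of $14$ in the symmetric case and $O(\log^4N)$ in general. They asked whether approximations uniform in $N$ exist for general networks.
\end{itemize}
The theorem of Jin and Kim suggests that the right factor depends on the number of nodes alone. This leads to the question of how it grows with $N$, and in particular whether some coding scheme always achieves a constant or polylogarithmic fraction of the cutset bound.

A negative answer requires a converse much stronger than the cutset bound. Improved converses have been found for one relay by Wu and \"Ozg\"ur~\cite{WO}, Wu, Barnes, and \"Ozg\"ur~\cite{WBO}, Liu and \"Ozg\"ur~\cite{LO}, and El Gamal, Gohari, and Nair~\cite{EGN}, and for two relays in~\cite{WOPS,GLL}. Placing many small networks in parallel turns such results into an additive gap linear in $N$~\cite{CO,WO}, and Wydaeghe~\cite{Wy} recently showed that no algorithm estimates the capacity with a sublinear additive error. Parallel copies do not increase the ratio, however, and we know of no published family of networks in this model whose ratio grows with $N$. The closest work to ours in technique is that of Liu and \"Ozg\"ur~\cite{LO}. We extend an intermediate inequality of theirs and apply it layer by layer, with an auxiliary receiver~\cite{GN} of a different strength in each layer.

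The contributions of this paper are the following.
\begin{itemize}
\item We construct MIMO networks in which every code falls short of the cutset bound by a factor of $(4/e^2-o(1))N/\log^2N$. A short extension of the argument in~\cite{JK} shows that decode--forward never loses more than a factor of $N-1$. The worst-case ratio is therefore $N^{1-o(1)}$ (Theorem~\ref{thm:main}).
\item For layered networks with orthogonal links, a class that contains our examples, we give a scheme that matches the converse. The worst-case ratio over all antennas, gains, and powers is $\Theta(N/\log^2N)$ (Theorem~\ref{thm:layered}).
\item For arbitrary topologies, including interference and cycles, the same order holds in the low-SNR limit for the cutset bound with independent inputs (Theorem~\ref{thm:low}). In this setting we also find the worst case for networks of small depth (Proposition~\ref{prop:depth}).
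\item With a single antenna at every node, the ratio can still be of order $\sqrt N$ (Proposition~\ref{prop:single}).
\end{itemize}

The next section gives the model and states the results. Section~\ref{sec:df} treats decode--forward and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:af} develops an amplify--forward scheme that follows a network flow and applies it at low SNR. Section~\ref{sec:all} carries the scheme to arbitrary SNR. Routine coding details are collected in the Appendix.

Logarithms are natural and rates are in nats. The superscript $(\cdot)^\hh$ is the conjugate transpose, $|\cdot|$ is the determinant of a matrix or the Euclidean norm of a vector, $\preceq$ is the positive semidefinite order, and $x^+=\max(x,0)$. Asymptotic notation refers to $N\to\infty$ and is uniform in all other parameters. We often use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

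\section{Problem Setup and Main Results}

The network has sender node $1$, relay nodes $2,\ldots,N-1$, and receiver node $N$. Each node has an arbitrary finite number of transmitting and receiving antennas. The output at node $k$ is
\begin{equation}
Y_k=\sum_{j\ne k}G_{kj}X_j+Z_k,
\end{equation}
where the $G_{kj}$ are fixed complex matrices known to all nodes and the $Z_k\sim\CN(0,I)$ are independent across nodes and time. Every node has expected average power at most $P$. Its input is a function of its past outputs and, at the sender, of a uniformly distributed message $M$. The capacity $C$ is the supremum of the rates at which node $N$ can recover $M$ with vanishing probability of error. We exclude the trivial case $C=0$.

There is a \emph{link} from $j$ to $k$ if $G_{kj}\ne0$. The network has \emph{orthogonal links} if each receiving antenna hears at most one node, so that there is broadcast but no interference. It is \emph{layered} if its nodes can be divided into successive layers, the first being $\{1\}$ and the last $\{N\}$, with links only from each layer to the next. It has \emph{depth} at most $L$ if every simple directed path from $1$ to $N$ contains at most $L$ relays.

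A \emph{cut} is a set $\Sc$ of nodes with $1\in\Sc$ and $N\notin\Sc$. Let $G_\Sc$ be the gain matrix from $\Sc$ to $\Sc^c$.

\begin{proposition}[Cutset bound {\cite[Sec.~19.1]{EK}}]
The capacity is at most
\begin{equation}\label{eq:cs}
\Rcs=\max_K\min_{\Sc}\log\bigl|I+G_\Sc K_{\Sc|\Sc^c}G_\Sc^\hh\bigr|,
\end{equation}
where $K$ ranges over the covariance matrices of $(X_1,\ldots,X_N)$ whose diagonal blocks satisfy $\tr K_j\le P$, and $K_{\Sc|\Sc^c}$ is the conditional covariance of $X_\Sc$ given $X_{\Sc^c}$ under $\CN(0,K)$.
\end{proposition}

Restricting~\eqref{eq:cs} to block-diagonal $K$ defines the \emph{noncoherent} cutset value $\Rncs\le\Rcs$. In general it need not be an upper bound on $C$.

\begin{remark}\label{rem:orth}
With orthogonal links, $\Rcs=\Rncs$. Indeed, group the rows of $G_\Sc$ by the node they hear and apply Fischer's inequality. Since the $j$th diagonal block of $K_{\Sc|\Sc^c}$ is at most $K_j$, the value of the cut $\Sc$ is at most
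\begin{equation}\label{eq:orth}
\sum_{j\in\Sc}\log\Bigl|I+\sum_{k\notin\Sc}A_{jk}\Bigr|,\qquad A_{jk}=K_j^{1/2}G_{kj}^\hh G_{kj}K_j^{1/2},
\end{equation}
with equality when $K$ is block diagonal.
\end{remark}

\begin{proposition}[Decode--forward bound {\cite{XK,KGG}, \cite[Th.~18.2]{EK}}]
The capacity is at least
\begin{equation}\label{eq:df}
\Rdf=\sup\min_{1\le i<m}I(X_{j_1},\ldots,X_{j_i};Y_{j_{i+1}}\,|\,X_{j_{i+1}},\ldots,X_{j_m}),
\end{equation}
where the supremum is over all sequences of distinct nodes $1=j_1,\ldots,j_m=N$ and all jointly Gaussian inputs that meet the power constraint, the remaining nodes being silent.
\end{proposition}

Let $\Gamma(N)$ be the supremum of $\Rcs/C$ over all $N$-node networks and all $P$. Our first result determines its exponent.

\begin{theorem}\label{thm:main}
\[
\Bigl(\frac4{e^2}-o(1)\Bigr)\frac{N}{\log^2N}\le\Gamma(N)\le N-1.
\]
The upper bound holds with $C$ replaced by $\Rdf$. The lower bound is obtained with layered networks that have orthogonal links.
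\end{theorem}

For $N=3$ the upper bound is the factor $2$ of~\cite{JK}. The lower bound is not confined to small rates: with enough antennas it holds at any $P$, and $\Rcs$ can be arbitrarily large. Within the class in which it is proved, its order cannot be improved.

\begin{theorem}\label{thm:layered}
There is a universal constant $c$ such that, for every layered network with $N\ge3$ nodes and orthogonal links, and for every $P$,
\[
\frac{\Rcs}{C}\le c\,\frac{N}{\log^2N}.
\]
\end{theorem}

At low SNR no assumption on the topology is needed. Let $\Gamma_0(N)$ be the supremum of $\limsup_{P\to0}\Rncs/C$ over all $N$-node networks, and let $\Gamma_0(N,L)$ be the same supremum over those of depth at most $L$.

\begin{theorem}\label{thm:low}
\[
\Bigl(\frac4{e^2}-o(1)\Bigr)\frac{N}{\log^2N}\le\Gamma_0(N)\le(16+o(1))\frac{N}{\log^2N}.
\]
\end{theorem}

The loss builds up gradually with the depth, starting from order $\sqrt N$ for one layer of relays.

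\begin{proposition}\label{prop:depth}
If $L\ge1$ and $N/L\ge12^{L+1}$, then
\[
\frac12\cdot\frac{(N/L)^{L/(L+1)}}{L+1}\le\Gamma_0(N,L)\le12\cdot\frac{(N/L)^{L/(L+1)}}{L+1}.
\]
\end{proposition}

The networks behind these lower bounds have many receiving antennas per node. A polynomial gap remains without them.

\begin{proposition}\label{prop:single}
For $N\ge10$, the supremum of $\Rcs/C$ over $N$-node networks with one transmitting and one receiving antenna per node is at least $\frac13\sqrt{\lfloor N/2\rfloor-1}$.
\end{proposition}

Two questions are left open. We do not know whether coherent combining, interference, or unlayered topologies make $\Gamma(N)$ larger in order than $N/\log^2N$; by Theorem~\ref{thm:main} they can contribute at most a factor $O(\log^2N)$. We also do not determine the exponent for single-antenna networks.

\section{Decode--Forward}\label{sec:df}

We prove the upper bound in Theorem~\ref{thm:main}. Let $X\sim\CN(0,K)$, where $K$ attains~\eqref{eq:cs}. By Fischer's inequality, every cut satisfies
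\[
\Rcs\le\sum_{k\notin\Sc}I(X_\Sc;Y_k\,|\,X_{\Sc^c}),
\]
so one of the terms is at least $\Rcs/(N-1)$. Start with $j_1=1$. Given $\Sc_i=\{j_1,\ldots,j_i\}$, let $j_{i+1}$ be the index of such a term for $\Sc_i$, and stop when node $N$ is chosen.

Let $\mathcal T$ be the set of nodes never chosen and put $X'=X-\E(X\,|\,X_{\mathcal T})$. This Gaussian input meets the power constraint and vanishes on $\mathcal T$. Since $\mathcal T\subseteq\Sc_i^c$, it has the same conditional covariances $K_{\Sc_i|\Sc_i^c}$ as $X$. With the input $X'$, each term in~\eqref{eq:df} is therefore at least $\Rcs/(N-1)$.

\section{A Layer-by-Layer Converse}\label{sec:converse}

\subsection{An Inequality for a Stronger Receiver}

Suppose that an auxiliary receiver hears the signal at $s$ times the SNR of a relay. The next lemma says that, to tell this receiver one new nat about the signal, the relay must also reveal $s-1$ nats about its own noise.

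\begin{lemma}\label{lem:key}
Let $X,Z,\tilde Z$ be independent complex random vectors of the same dimension, with $Z,\tilde Z\sim\CN(0,I)$. Let $s>1$, $Y=X+Z$, and $J=X+\tilde Z/\sqrt s$. If $(X,J)\to Y\to V$ is a Markov chain, then
\[
I(X;V\,|\,J)\le\frac{I(Y;V\,|\,X)}{s-1}.
\]
\end{lemma}

When $V$ is a discrete function of $Y$, this is the inequality $H(V|J)\le\frac{s}{s-1}H(V|X)$ that Liu and \"Ozg\"ur obtained from reverse hypercontractivity in the proof of~\cite[Lemma~4]{LO}. We need noisy analog $V$. The proof below uses optimal transport, as do the converses in~\cite{PW,BWO}.

\begin{IEEEproof}
Let $\gamma=\CN(0,I)$. Talagrand's inequality~\cite{Tal} states, in this normalization, that any distribution $\mu$ has a coupling with $\gamma$ whose mean squared distance is at most $D(\mu\|\gamma)$.

Put $\rho=1/\sqrt s$, let $Z^\circ\sim\gamma$ be independent of everything else, and define
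\[
J'=X+\rho\bigl(\rho Z+\sqrt{1-\rho^2}\,Z^\circ\bigr).
\]
Then $(X,J')$ has the same distribution as $(X,J)$. The jointly Gaussian vectors $J'-X$ and $Y-J'$ are uncorrelated and independent of $X$, so $X\to J'\to Y\to V$ is a Markov chain. Thus $P_{XJ'V}=P_{XJ}P_{V|J'}$. Since $I(X;V|J)\le D(P_{XJV}\|P_{XJ}Q_{V|J})$ for every kernel $Q_{V|J}$,
\begin{equation}\label{eq:golden}
I(X;V\,|\,J)\le D(P_{XJV}\|P_{XJ'V})=\E D(P_{J|X,V}\|P_{J'|X,V}).
\end{equation}

Condition on $(X,V)=(x,v)$ and let $\mu_{x,v}$ be the conditional distribution of $Z$. Then $(J-x)/\rho$ and $(J'-x)/\rho$ are mixtures of $\CN(\rho z,(1-\rho^2)I)$, with $z\sim\gamma$ and $z\sim\mu_{x,v}$, respectively. The divergence between the components at $z$ and $z'$ is $\rho^2|z-z'|^2/(1-\rho^2)=|z-z'|^2/(s-1)$. By joint convexity of divergence and Talagrand's inequality, the conditional divergence in~\eqref{eq:golden} is at most $D(\mu_{x,v}\|\gamma)/(s-1)$. Finally,
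\[
\E D(\mu_{X,V}\|\gamma)=I(Z;X,V)=I(Z;V\,|\,X)=I(Y;V\,|\,X).
\]
\end{IEEEproof}

\subsection{The Network}

Take $L$ layers of $W$ relays each. The sender and each relay have $m$ transmitting antennas. Write $\bar X_0$ for the input of the sender and $X_{\ell k}$ for the input of relay $k$ in layer $\ell$, and let
\[
\bar X_\ell=W^{-1/2}(X_{\ell1},\ldots,X_{\ell W})\in\mathbb C^{mW},\qquad 1\le\ell\le L.
\]
The outputs at the relays and at the receiver are
\begin{equation}\label{eq:net}
Y_{\ell k}=\bar X_{\ell-1}+Z_{\ell k},\qquad Y_N=\sqrt W\,\bar X_L+Z_N.
\end{equation}
This network is layered and has orthogonal links. Every relay hears the whole preceding layer with total power at most $P$, while the receiver collects up to $WP$.

\begin{proposition}\label{prop:net}
Let $W\ge2^{L+1}$. For every $m$ and $P$, the network~\eqref{eq:net} satisfies
\[
\Rcs=\Rncs\ge m\log(1+WP/m)\qquad\text{and}\qquad C\le(L+2)\,W^{1/(L+1)}P.
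\]
\end{proposition}

\begin{IEEEproof}
For the cutset bound, use independent $\CN(0,(P/m)I)$ inputs and let $\psi(y)=m\log(1+yP/m)$. A cut that contains $b_\ell$ relays of layer $\ell$ has value
\[
\psi(W-b_1)+\sum_{\ell=1}^{L-1}b_\ell\,\psi\Bigl(1-\frac{b_{\ell+1}}W\Bigr)+b_L\psi(1).
\]
By concavity, $\psi(y)\ge y\psi(W)/W$ on $[0,W]$. Also $b_\ell(1-b_{\ell+1}/W)\ge b_\ell-b_{\ell+1}$. The resulting sum telescopes to $\psi(W)$, which proves the first claim.

For the converse, fix a code of length $n$. From here on, each signal denotes its whole block of $n$ channel uses. Define
\[
J_\ell(s)=\bar X_\ell+\tilde Z_\ell/\sqrt s,\qquad F_\ell(s)=I(M;J_\ell(s)),
\]
where the $\tilde Z_\ell\sim\CN(0,I)$ are new independent noises. For any $U$ independent of $Z\sim\CN(0,I)$,
\begin{equation}\label{eq:energy}
I(U;U+Z/\sqrt s)\le s\E|U|^2.
\end{equation}
Hence $F_0(s)\le snP$. Moreover, $F_L(W)=I(M;Y_N)$. We claim that
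\begin{equation}\label{eq:rec}
F_\ell(s')\le F_{\ell-1}(s)+\frac{s'}{s-1}\,nP\qquad(s'>0,\ s>1).
\end{equation}

To see this, write $X=\bar X_{\ell-1}$, $J=J_{\ell-1}(s)$, and $J_\ell(s')=V=(V_1,\ldots,V_W)$, where $V_k$ is the noisy version of $X_{\ell k}/\sqrt W$. No signal travels backward, so the noises of layer $\ell$ are independent of $(M,X)$. Thus $M,J,V_1,\ldots,V_W$ are mutually independent given $X$, and
\begin{align*}
I(M;V)&\le I(M;J)+I(X;V\,|\,J)\\
&\le I(M;J)+\sum_kI(X,V_1,\ldots,V_{k-1};V_k\,|\,J)\\
&=I(M;J)+\sum_kI(X;V_k\,|\,J)\\
&\le I(M;J)+\frac1{s-1}\sum_kI(Y_{\ell k};V_k\,|\,X).
\end{align*}
The last step applies Lemma~\ref{lem:key} to each relay separately. This is why $J$ needs to be stronger only than one relay, and not than the whole layer. By~\eqref{eq:energy},
\[
I(Y_{\ell k};V_k\,|\,X)\le I(X,Y_{\ell k};V_k)=I(X_{\ell k};V_k)\le s'nP/W,
\]
which proves~\eqref{eq:rec}.

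Let $\theta=W^{1/(L+1)}\ge2$. Iterate~\eqref{eq:rec} with $s_L=W$ and $s_\ell=1+\theta^{\ell+1}$ for $0\le\ell<L$ to obtain
\[
\frac{I(M;Y_N)}{nP}\le s_0+\sum_{\ell=1}^L\frac{s_\ell}{s_{\ell-1}-1}=(L+1)\theta+\sum_{\ell=0}^{L-1}\theta^{-\ell}\le(L+2)\theta.
\]
Fano's inequality completes the proof.
\end{IEEEproof}

\subsection{Lower Bounds on the Ratio (Theorems~\ref{thm:main} and~\ref{thm:low}, Propositions~\ref{prop:depth} and~\ref{prop:single})}

Take $W=\lfloor(N-2)/L\rfloor$ and add isolated relays to reach $N$ nodes. By Proposition~\ref{prop:net},
\begin{equation}\label{eq:ratio}
\liminf_{P/m\to0}\frac{\Rcs}C\ge\frac{W^{L/(L+1)}}{L+2}.
\end{equation}
The limit may be taken with $m=1$ and $P\to0$, or with $P$ fixed and $m\to\infty$.

For $L=\lceil\frac12\log N\rceil$ we have $W^{1/(L+1)}\to e^2$, and the right side of~\eqref{eq:ratio} is $(4/e^2-o(1))N/\log^2N$. This proves the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:low}. Under the hypothesis of Proposition~\ref{prop:depth}, $W\ge N/L-2\ge\frac{71}{72}N/L\ge2^{L+1}$. Since $L+2\le\frac32(L+1)$, its lower bound also follows from~\eqref{eq:ratio}.

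For Proposition~\ref{prop:single}, take $L=m=1$ and $W=\lfloor N/2\rfloor-1\ge4$. Replace each of the $W$ antennas of the receiver by a new single-antenna relay. Let a new single-antenna receiver hear each of these relays with gain $\sqrt W$. By data processing, the bound $C\le3\sqrt WP$ remains valid. With independent inputs, a cut that contains a new relay has value at least $\log(1+WP)$ from the last hop alone. Any other cut has the value of a cut of~\eqref{eq:net}. Hence $\Rcs\ge\log(1+WP)$, and the claim follows as $P\to0$.

\section{Amplify--Forward Along a Flow}\label{sec:af}

Bursty amplify--forward~\cite{Schein} is known to be effective in diamond networks~\cite{ND}. We extend it to general graphs by letting each relay average its inputs with weights given by a network flow.

\subsection{The Scheme}

Let $p_{jk}>0$ be a flow of value one from node $1$ to node $N$ on a directed acyclic graph. Discard the relays that carry no flow and relabel the others so that $j<k$ on every edge. Let $p_k$ be the flow through node $k$, with $p_1=p_N=1$.

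Generate a random path $\Pi$ backward from $N$ by moving from $k$ to $j$ with probability $p_{jk}/p_k$. By flow conservation and downward induction, $\Pi$ visits node $k$ with probability $p_k$ and edge $(j,k)$ with probability $p_{jk}$. If $\Pi^\circ$ denotes the set of relays on $\Pi$, then
\begin{equation}\label{eq:count}
\E\sum_{k\in\Pi^\circ}\frac1{p_k}\le N.
\end{equation}

Each edge is designated \emph{exact} or \emph{noisy}. The scheme has a dimension $d$ and parameters $\lambda>0$, $\chi\ge1$, and $\sigma\in\{0,1/N\}$. For a random vector $U\in\mathbb C^d$, write $\|U\|^2=\E|U|^2/d$. The sender starts with a symbol $U_1\sim\CN(0,I_d)$, and the nodes form in turn
\begin{equation}\label{eq:scheme}
U_k=\sum_j\frac{p_{jk}}{p_k}(B_j+D_{jk})\quad(k>1),\qquad B_k=\gamma_kU_k+Q_k\quad(k<N),
\end{equation}
where
\[
\gamma_1=\sqrt{1-\sigma^2},\qquad\gamma_k=\sqrt{\frac{1-\sigma^2}{1+1/(\lambda p_k)}}\quad(1<k<N).
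\]
Here $Q_k$ is a rounding error. If $\sigma=0$, then $Q_k=0$. Otherwise each real coordinate of $\gamma_kU_k$ is rounded to an adjacent multiple of $\sigma$, at random and without bias, so that $\|Q_k\|^2\le\sigma^2/2$.

The vector $D_{jk}$ is the error with which node $j$ conveys $B_j$ to node $k$. It is zero on exact edges. On noisy edges we require the following whenever $\|B_j\|\le1$.
\begin{enumerate}
\item[(a)] The $D_{jk}$ have mean zero given everything generated before node $j$ transmits.
\item[(b)] $\|D_{jk}\|^2\le1/(\lambda p_{jk})$, and $\|\sum_k\xi_kD_{jk}\|^2\le\chi\sum_k\xi_k^2/(\lambda p_{jk})$ for all real $\xi_k$.
\item[(c)] $D_{jk}$ is uncorrelated with $B_i$ for every edge $(i,k)$.
\end{enumerate}

\begin{lemma}\label{lem:af}
Let $h$ be the total flow on the noisy edges. Then $\|B_k\|\le1$ for all $k$, and
\[
\frac1dI(U_1;U_N)\ge N\log(1-\sigma^2)-\E\sum_{k\in\Pi^\circ}\log\Bigl(1+\frac1{\lambda p_k}\Bigr)-\log\Bigl(\frac{\chi h}\lambda+N\sigma^2\Bigr).
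\]
\end{lemma}

\begin{IEEEproof}
Clearly $\|B_1\|\le1$. If $\|B_j\|\le1$ for all $j<k$, then convexity and (a)--(c) give
\[
\|U_k\|^2\le1+\sum_j\frac{p_{jk}^2}{p_k^2}\frac1{\lambda p_{jk}}=1+\frac1{\lambda p_k},
\]
and hence $\|B_k\|\le1$. Unrolling~\eqref{eq:scheme} gives
\[
U_N=\beta U_1+\sum_j\sum_k\xi_{jk}D_{jk}+\sum_k\xi_kQ_k,\qquad\beta=\gamma_1\E\prod_{k\in\Pi^\circ}\gamma_k.
\]
Each coefficient $\xi$ is the expectation of a product of $\gamma$'s on the event that $\Pi$ visits the corresponding edge or node. Therefore $0\le\xi_{jk}\le p_{jk}$ and $0\le\xi_k\le1$.

In the order in which they are generated, the vectors $\sum_k\xi_{jk}D_{jk}$ and $\xi_kQ_k$ are martingale differences. Thus (b) gives $\|U_N-\beta U_1\|^2\le\chi h/\lambda+N\sigma^2$. The maximum-entropy bound applied to $U_1-U_N/\beta$ yields
\[
\frac1dI(U_1;U_N)\ge\log\frac{\beta^2}{\chi h/\lambda+N\sigma^2}.
\]
Finally, $\log\beta^2\ge\log\gamma_1^2+\E\sum_{k\in\Pi^\circ}\log\gamma_k^2$ by Jensen's inequality.
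\end{IEEEproof}

Along a line of $N$ relays, $h$ would be of order $N$. Making the heavily loaded edges exact prevents this, by a counting argument familiar from flow algorithms~\cite{ET,KL}.

\begin{lemma}\label{lem:light}
If $p_{jk}\le\delta$ on every noisy edge, then $h\le2N\sqrt\delta$.
\end{lemma}

\begin{IEEEproof}
At most $N/\sqrt\delta$ edges have $k-j\le1/\sqrt\delta$, and the noisy ones among them carry at most $N\sqrt\delta$ in total. Summing $k-j$ along $\Pi$ gives $\sum(k-j)p_{jk}=N-1$, so the remaining edges also carry at most $N\sqrt\delta$.
\end{IEEEproof}

For Theorems~\ref{thm:layered} and~\ref{thm:low} we take $N$ large and set
\begin{equation}\label{eq:par}
\lambda=\frac{4N}{\log N},\qquad\sigma=\frac1N,\qquad\eta=\frac{\log^3N}N.
\end{equation}
By~\eqref{eq:count}, the expectation in Lemma~\ref{lem:af} is then at most $N/\lambda=\frac14\log N$. If $p_{jk}=O(\eta)$ on all noisy edges, Lemma~\ref{lem:light} gives $h/\lambda=O(N^{-1/2}\log^{5/2}N)$, and so
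\begin{equation}\label{eq:info}
\frac1dI(U_1;U_N)\ge\frac14\log N-\log\chi-O(\log\log N).
\end{equation}
The vector $NB_j$ has Gaussian-integer coordinates. Adding a uniform variable on the centered unit square to each coordinate and bounding the differential entropy gives
\begin{equation}\label{eq:entropy}
H(B_j)\le d\log\bigl(\pi e(N^2+1/6)\bigr)<3d\log N.
\end{equation}
This is the number of nats per symbol that an exact edge must carry.

\subsection{Low SNR (Upper Bounds in Theorem~\ref{thm:low} and Proposition~\ref{prop:depth})}

Choose $K_j\succeq0$ with $\tr K_j\le1$ to maximize
\[
\phi=\min_\Sc\sum_{j\in\Sc,\,k\notin\Sc}w_{jk},\qquad w_{jk}=\tr(G_{kj}K_jG_{kj}^\hh).
\]
Since $\log|I+A|\le\tr A$, we have $\Rncs\le P\phi$. The max-flow min-cut theorem, followed by cancellation of cycles, gives an acyclic unit flow with $\phi p_{jk}\le w_{jk}$. Take $d=\chi=1$ and $\Ec=\lambda/\phi$, and let only one node transmit at a time.

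Write $K_j=\sum_iv_iv_i^\hh$. Node $j$ sends $\sqrt\Ec\,v_iB_j$ in its $i$th slot, at a total expected energy of at most $\Ec$. By matched filtering, node $k$ obtains $B_j+D_{jk}$, where $D_{jk}$ is Gaussian with variance $1/(\Ec w_{jk})\le1/(\lambda p_{jk})$. This error is a function of the noise at node $k$ in the slots of node $j$, so (a)--(c) hold.

For Theorem~\ref{thm:low}, use~\eqref{eq:par} and make the edges with $p_{jk}>\eta$ exact. To serve them, node $j$ sends $B_j$ as a common digital message. It uses $\nu$ further slots per symbol, with input covariance $\Ec K_j/(\nu\log N)$. Since $|I+A|\ge1+\tr A$, each exact edge supports at least
\[
\nu\log\Bigl(1+\frac{\lambda\eta}{\nu\log N}\Bigr)=\nu\log\Bigl(1+\frac{4\log N}\nu\Bigr)
\]
nats per symbol. For large $\nu$ this exceeds~\eqref{eq:entropy}.

One symbol thus costs each node an energy of at most $(1+1/\log N)\Ec$ and occupies a number of slots that does not depend on $P$. For all small enough $P$, we can insert idle slots and send $P/((1+1/\log N)\Ec)$ symbols per channel use. By~\eqref{eq:info} and the Appendix,
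\[
C\ge\frac{P\phi\,I(U_1;U_N)}{(1+1/\log N)\lambda}\ge(1-o(1))\frac{\log^2N}{16N}\,\Rncs.
\]
This proves Theorem~\ref{thm:low}.

For Proposition~\ref{prop:depth}, make every edge noisy and take $\sigma=0$. Then $h\le L+1$. Let $w=N/L$ and $\lambda=12w^{L/(L+1)}\le w$. As $\Pi^\circ$ has at most $L$ elements, concavity and~\eqref{eq:count} bound the expectation in Lemma~\ref{lem:af} by $L\log(1+w/\lambda)\le L\log(2w/\lambda)$. Therefore
\[
I(U_1;U_N)\ge\log\frac{\lambda^{L+1}}{(L+1)(2w)^L}=\log\frac{12^{L+1}}{(L+1)2^L}\ge L+1.
\]
Hence $C\ge P\phi(L+1)/\lambda$ for all small enough $P$, as required.

\section{Layered Networks at Arbitrary SNR}\label{sec:all}

We prove Theorem~\ref{thm:layered}. By Theorem~\ref{thm:main} we may assume that $N$ is large. Channel uses are now scarce, so a node can send only projections of its vector $B_j$. Receivers that see the same projections make correlated errors, and the main task is to limit this correlation.

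Write $R=\Rcs$. Fix optimal covariances $K_j$ in Remark~\ref{rem:orth}, and let $C_{jk}=\log|I+A_{jk}|$. With $\eta$ as in~\eqref{eq:par}, call a link \emph{strong} if $C_{jk}\ge\eta R$, \emph{weak} if $C_{jk}<R/(2N^2)$, and \emph{moderate} otherwise. Strong links will be exact, moderate links noisy, and weak links unused.

\subsection{Two Modes of Broadcasting}

Fix a node $j$, write $A_k=A_{jk}$, and let $k$ range over its moderate links. We define two kinds of \emph{modes}. Each assigns to link $k$ a \emph{quality} $q_k$ per channel use.
\begin{itemize}
\item A \emph{digital} mode is given by matrices $I\succeq\Sigma_0\succeq\Sigma_1\succeq\cdots\succeq0$ and an ordering $k=1,2,\ldots$ of the links. Dirty paper coding~\cite{WSS}, with input covariance at most $K_j$, achieves the private rates
\[
R_k=\log\frac{|I+A_k\Sigma_{k-1}|}{|I+A_k\Sigma_k|}.
\]
The qualities are $q_k=R_k/6$.
\item An \emph{analog} mode is given by a set of links and a matrix $0\prec\Omega\preceq I$ such that, summing over this set,
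\begin{equation}\label{eq:spread}
\sum_kM_k\preceq N^{1/8}I,\qquad\text{where }M_k=I-(I+\Omega^{1/2}A_k\Omega^{1/2})^{-1}.
\end{equation}
The qualities are $q_k=\tr M_k$ on the set and zero elsewhere.
\end{itemize}
In both cases $0\le q_k\le C_{jk}$. The next lemma shows that the modes capture a constant fraction of any weighted combination of nested cuts.

\begin{lemma}\label{lem:modes}
For any weights $a_k\ge0$, some mode satisfies
\[
\sum_ka_kq_k\ge\frac1{750}\int_0^\infty\log\Bigl|I+\sum_{k:\,a_k\ge t}A_k\Bigr|\,dt.
\]
\end{lemma}

\begin{IEEEproof}
Order the links so that $a_1\ge a_2\ge\cdots$, and assume $a_1>0$.

\emph{A digital mode.} Let $T_0=I$ and
\[
T_k=T_{k-1}^{1/2}\max\bigl(I,\,T_{k-1}^{-1/2}A_kT_{k-1}^{-1/2}\bigr)T_{k-1}^{1/2},
\]
where the maximum is applied to eigenvalues. Then $T_k\succeq T_{k-1}$ and $T_k\succeq A_k$. Take $\Sigma_k=T_k^{-1}$. Summing over the eigenvalues $x>1$ of $T_{k-1}^{-1/2}A_kT_{k-1}^{-1/2}$,
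\[
R_k=\sum_x\log\frac{1+x}2\ge\frac12\sum_x\log x=\frac12\log\frac{|T_k|}{|T_{k-1}|}.
\]
Thus, for every $m$,
\begin{equation}\label{eq:dig}
\log|T_m|\le2\sum_{k\le m}R_k.
\end{equation}

\emph{An analog mode for the first $r$ links.} We use a variant of the radial isotropic position of Forster~\cite{Forster}. Let $\Omega$ minimize
\[
\sum_{k\le r}\log|I+\Omega A_k|-N^{1/8}\log|\Omega|\qquad\text{over }0\prec\Omega\preceq I.
\]
The minimum exists because the objective tends to infinity as $|\Omega|\to0$. The derivative in the direction $\Omega^{1/2}vv^\hh\Omega^{1/2}$ is $v^\hh(\sum_{k\le r}M_k-N^{1/8}I)v$. The opposite direction is always feasible, so~\eqref{eq:spread} holds.

Let $\Vc$ be the eigenspace of $\Omega$ for the eigenvalue $1$. For $v\perp\Vc$ both directions are feasible, so the derivative vanishes. Taking the trace over $\Vc^\perp$ and writing $\tau_k=\tr M_k$, we get
\begin{equation}\label{eq:codim}
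\dim\Vc^\perp\le N^{-1/8}\sum_{k\le r}\tau_k.
\end{equation}

\emph{Comparison with a cut.} Fix $m\le r$. For $k\le m$ let $\tilde A_k=T_m^{-1/2}A_kT_m^{-1/2}\preceq I$, and let $\Lambda$ be the orthogonal projection onto $T_m^{1/2}\Vc$. Since $T_m\succeq I$, Fischer's inequality gives
\begin{align}
\log\Bigl|I+\sum_{k\le m}A_k\Bigr|&\le\log|T_m|+\log\Bigl|I+\sum_{k\le m}\tilde A_k\Bigr|\notag\\
&\le\log|T_m|+\sum_{k\le m}\tr(\Lambda\tilde A_k)+\dim\Vc^\perp\,\log(1+m).\label{eq:split}
\end{align}
The matrix $\Omega_0=T_m^{-1/2}\Lambda T_m^{-1/2}$ has range $\Vc$ and is at most $I$, so $\Omega_0\preceq\Omega$. The nonzero eigenvalues $x$ of $A_k^{1/2}\Omega_0A_k^{1/2}$ are those of $\Lambda\tilde A_k\Lambda$ and are at most $1$. Hence
\[
\tr(\Lambda\tilde A_k)=\sum_xx\le2\sum_x\frac x{1+x}\le2\tau_k,
\]
because $\tau_k$ is the same sum of $x/(1+x)$ over the eigenvalues of the larger matrix $A_k^{1/2}\Omega A_k^{1/2}$. With $\kappa=N^{1/8}/\log N$, inequalities~\eqref{eq:dig}--\eqref{eq:split} yield
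\begin{equation}\label{eq:prefix}
\log\Bigl|I+\sum_{k\le m}A_k\Bigr|\le2\sum_{k\le m}R_k+2\sum_{k\le m}\tau_k+\frac1\kappa\sum_{k\le r}\tau_k.
\end{equation}

\emph{Integration.} Let $f(t)$ be the integrand in the lemma. Given $t_0>0$, let $r$ be the number of weights $a_k\ge t_0$. Integrating~\eqref{eq:prefix} gives
\begin{equation}\label{eq:interval}
\int_{t_0}^{\kappa t_0}f(t)\,dt\le2\sum_ka_kR_k+3\sum_{k\le r}a_k\tau_k\le15\sum_ka_kq_k,
\end{equation}
where $q$ belongs to the better of the two modes.

Since the links are moderate, $R/(2N^2)\le f(t)\le NR$ on $(0,a_1]$, and $f$ vanishes beyond $a_1$. The range $t<a_1/(4N^3)$ therefore contributes at most half of $\int f$. For large $N$ we have $\kappa^{25}\ge4N^3$, so $25$ intervals of the form $[t_0,\kappa t_0]$ cover the rest. One of them carries at least $1/50$ of $\int f$, and~\eqref{eq:interval} completes the proof.
\end{IEEEproof}

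\subsection{Construction of the Flow}

Let $u=(u_1,\ldots,u_N)\in[0,1]^N$ with $u_1=1$ and $u_N=0$. For $0\le t<1$, the set $\{j:u_j>t\}$ is a cut. Either a strong link crosses it, or the value~\eqref{eq:orth} restricted to moderate links is at least $R/2$. This is because deleting a link reduces~\eqref{eq:orth} by at most $C_{jk}$, by Fischer's inequality, and there are fewer than $N^2$ weak links.

Integrate over $t$ and apply Lemma~\ref{lem:modes} at each node $j$ with $a_k=(u_j-u_k)^+$. We obtain a mode for each node such that
\begin{equation}\label{eq:minimax}
\sum_{\text{moderate}}q_{jk}(u_j-u_k)^++\sum_{\text{strong}}R\,(u_j-u_k)^+\ge\frac R{1500}.
\end{equation}
The left side is affine in $q$ and convex in $u$. By the minimax theorem, one choice of $q$ satisfies~\eqref{eq:minimax} for all $u$, with $(q_{jk})_k$ in the closed convex hull of the quality vectors of node $j$. This use of threshold cuts follows the duality theory of polymatroidal networks~\cite{CKRV}.

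Now take $u$ to be the indicator of a cut. With capacities $q_{jk}/2$ on moderate links and $R$ on strong links, every cut has capacity at least $\phi=R/3000$. So there is a unit flow on these links, necessarily acyclic, for which
\begin{equation}\label{eq:flow}
\phi p_{jk}\le q_{jk}/2\le\eta R/2\qquad\text{on moderate links}.
\end{equation}
In particular, $p_{jk}=O(\eta)$ on all noisy edges.

\subsection{Realization of the Links (End of the Proof of Theorem~\ref{thm:layered})}

Again fix $j$ and suppose $\|B_j\|\le1$. Let $\Phi$ be a matrix with $d$ columns and independent $\CN(0,1/d)$ entries, known to all nodes. For any Hermitian matrix $\Xi$, the formula for Gaussian fourth moments gives
\begin{equation}\label{eq:wick}
\E(\Phi^\hh\Xi\Phi)=\frac{\tr\Xi}dI,\qquad\E\Bigl(\Phi^\hh\Xi\Phi-\frac{\tr\Xi}dI\Bigr)^2=\frac{\tr\Xi^2}dI.
\end{equation}

In one channel use of an analog mode, node $j$ draws a fresh $\Phi$ and sends $K_j^{1/2}\Omega^{1/2}\Phi B_j$. This input has expected power at most $P$. With $\hat G_k=G_{kj}K_j^{1/2}\Omega^{1/2}$, node $k$ observes $\hat G_k\Phi B_j+Z_k$ on the antennas that hear node $j$. It multiplies this vector by $\Phi^\hh\hat G_k^\hh(I+\hat G_k\hat G_k^\hh)^{-1}$. The result is $\Phi^\hh M_k\Phi B_j+\Phi^\hh Z_k'$, where the $Z_k'\sim\CN(0,M_k-M_k^2)$ are independent. Write it as
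\begin{equation}\label{eq:sketch}
\frac{\tau_k}dB_j+\Delta_k,\qquad\tau_k=\tr M_k.
\end{equation}
By~\eqref{eq:wick}, $\Delta_k$ has conditional mean zero given the past, and for real $\xi_k$,
\[
\E\Bigl|\sum_k\xi_k\Delta_k\Bigr|^2\le\tr\Bigl(\sum_k\xi_kM_k\Bigr)^2+\sum_k\xi_k^2\tr(M_k-M_k^2).
\]
Using $\tr(M_kM_l)\ge0$, $2|\xi_k\xi_l|\le\xi_k^2+\xi_l^2$, and~\eqref{eq:spread}, we conclude that
\begin{equation}\label{eq:err}
\E|\Delta_k|^2\le\tau_k,\qquad\E\Bigl|\sum_k\xi_k\Delta_k\Bigr|^2\le\chi\sum_k\xi_k^2\tau_k,\qquad\chi=N^{1/8}+1.
\end{equation}

In a digital mode, node $j$ draws a fresh $\Phi$ with one row, rounds $\Phi B_j$ without bias to a Gaussian integer, and sends it privately to node $k$. The rounding error has conditional variance at most $1/2$. As in~\eqref{eq:entropy}, the rounded value has entropy at most $\log(\pi e(3/2+1/6))<3$. Node $k$ multiplies it by $\Phi^\hh/2$ and obtains~\eqref{eq:sketch} with $\tau_k=1/2$ and $\E|\Delta_k|^2\le1/4+1/8$. Thus~\eqref{eq:err} holds here too. A private rate $R_k$ carries $R_k/3$ such values per channel use, for a total $\tau_k$ of $R_k/6=q_k$.

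For all large $\nu$, node $j$ can therefore divide $\nu$ channel uses per symbol among finitely many modes so that the values $\tau_k$ on link $k$ add up to some $\bar\tau_k\ge\nu q_{jk}/2$. The factor $1/2$ absorbs the closure of the convex hull and all rounding to integers. Set $d=\lfloor\nu\phi/\lambda\rfloor$. Node $k$ adds its vectors~\eqref{eq:sketch} and multiplies the sum by $d/\bar\tau_k$, which gives $B_j+D_{jk}$.

Errors arising from different draws of $\Phi$ are uncorrelated. By~\eqref{eq:flow} and~\eqref{eq:err},
\[
\|D_{jk}\|^2\le\frac d{\bar\tau_k}\le\frac1{\lambda p_{jk}},\qquad\Bigl\|\sum_k\xi_kD_{jk}\Bigr\|^2\le\chi\sum_k\frac{\xi_k^2}{\lambda p_{jk}}.
\]
So (a) and (b) hold. Because the network is layered, all predecessors of a node form their vectors before any of them transmits, and (c) follows from (a).

Finally, node $j$ uses another $\nu$ channel uses per symbol, with covariance $K_j$, to send $B_j$ as a common message over its strong links. Each of these supports $\nu\eta R\ge d\lambda\eta=4d\log^2N$ nats, which exceeds~\eqref{eq:entropy}.

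The links are orthogonal, so all nodes can transmit at once, with successive layers working on successive messages. Each symbol then takes $2\nu$ channel uses. Letting $\nu\to\infty$ and using~\eqref{eq:info} and the Appendix,
\[
C\ge\frac\phi{2\lambda}\Bigl(\frac18-o(1)\Bigr)\log N=\frac{1-o(1)}{192000}\cdot\frac{\log^2N}N\,\Rcs.
\]
This proves Theorem~\ref{thm:layered}. No attempt has been made to optimize the constant.

\appendix

We check that the schemes of Sections~\ref{sec:af} and~\ref{sec:all} yield codes at any rate below $I(U_1;U_N)$ nats per symbol. Draw codewords consisting of $n$ independent $\CN(0,I_d)$ symbols. Each node waits until it has received the whole block and then applies~\eqref{eq:scheme} to each symbol, with independent randomness.

Consider first the ideal system in which all digital data are delivered correctly. The $n$ symbols then undergo independent copies of~\eqref{eq:scheme}. By the channel coding theorem, the receiver can recover the message from its $n$ values of $U_N$ with vanishing probability of error.

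The digital data of each link form an i.i.d.\ sequence whose entropy is strictly below the rate provided. Compress these sequences and send them with the common-message or dirty paper codes described above. Shared random shifts make the message indices uniform and independent. By the union bound, the actual system agrees with the ideal one with probability tending to one.

Fix $\epsilon>0$. By the law of large numbers, every node stays within $1+\epsilon$ times its energy budget with probability tending to one. Let a node fall silent before it would exceed this amount, and lengthen the block by a fraction $\epsilon$ of idle channel uses. The power constraint then holds for every realization. In Section~\ref{sec:all}, the delay through the layers is amortized over a large number of consecutive messages. Some realization of the codebooks and of the shared and private randomness has vanishing probability of error. Fixing it and letting $\epsilon\to0$ gives deterministic codes with the claimed rates.

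\begin{thebibliography}{99}

\bibitem{CEG} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{NNC} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{DDF} S.~H. Lim, K.~T. Kim, and Y.-H. Kim, ``Distributed decode--forward for relay networks,'' arXiv:1510.00832, 2015.

\bibitem{KOE} R.~Kolte, A.~\"Ozg\"ur, and A.~El~Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.

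\bibitem{JK} X.~Jin and Y.-H. Kim, ``The approximate capacity of the MIMO relay channel,'' arXiv:1509.01931, 2015.

\bibitem{ND} U.~Niesen and S.~N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, 2013.

\bibitem{WO} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{WBO} X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{LO} J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303, 2018.

\bibitem{EGN} A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139, 2021.

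\bibitem{WOPS} X.~Wu, A.~\"Ozg\"ur, M.~Peleg, and S.~Shamai, ``New upper bounds on the capacity of primitive diamond relay channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019.

\bibitem{GLL} D.~G\"und\"uz, Y.~Liu, and Y.~Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034, 2026.

\bibitem{CO} T.~A. Courtade and A.~\"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{Wy} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{GN} A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022.

\bibitem{XK} L.-L. Xie and P.~R. Kumar, ``An achievable rate for the multiple-level relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

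\bibitem{KGG} G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, 2005.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.

\bibitem{BWO} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~4, 2023.

\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{Schein} B.~E. Schein, ``Distributed coordination in network information theory,'' Ph.D. dissertation, MIT, 2001.

\bibitem{ET} S.~Even and R.~E. Tarjan, ``Network flow and testing graph connectivity,'' \emph{SIAM J. Comput.}, vol.~4, no.~4, 1975.

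\bibitem{KL} D.~R. Karger and M.~S. Levine, ``Finding maximum flows in undirected graphs seems easier than bipartite matching,'' in \emph{Proc. ACM Symp. Theory Comput.}, 1998.

\bibitem{WSS} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, 2006.

\bibitem{Forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~4, 2002.

\bibitem{CKRV} C.~Chekuri, S.~Kannan, A.~Raja, and P.~Viswanath, ``Multicommodity flows and cuts in polymatroidal networks,'' \emph{SIAM J. Comput.}, vol.~44, no.~4, 2015.

\end{thebibliography}
\end{document}
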